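# Computing algebraic functions – On the height and length of Doyle–McMullen towers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Doyle–McMullen tower computes an algebraic function by generally convergent iterations of rational maps of the sphere, each of degree at least two. We ask how many nested limits are needed when iterations that do not depend on each other may run simultaneously. The general quartic needs only one limit: its roots are rational functions of the coefficients and of the limits of two uncoupled iterations, although a single iteration never suffices. The general quintic needs exactly two limits and exactly two iterations. In particular, the Solvability Complexity Index of both problems for serial towers, previously known to be 2 or 3, equals 2. We characterise the algebraic functions computable with one limit. The least number of limits is an explicit invariant $\ell(G)$ of the Galois group $G$ whenever $G$ is solvable or the function depends on one variable. In the remaining cases it is given by a recursion involving Brauer obstructions, and lies between $\ell(G)$ and $2\ell(G)$.

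## 1. Introduction

This paper determines the exact number of limits needed to solve the general quartic and quintic by iteration, and develops the corresponding classification for other algebraic functions.

Smale [17] asked for a generally convergent, purely iterative root finder, and McMullen [12] proved that none exists in degree four or more. Doyle and McMullen [6] then allowed several such algorithms in succession. They showed that these *towers* compute exactly the algebraic functions whose Galois group has only cyclic groups and $A_5$ as composition factors. Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [2] made the number of limits in a tower an invariant of the problem, the Solvability Complexity Index (SCI). For both the quartic and the quintic they obtained $\mathrm{SCI}_{\mathrm{DM}}\in\{2,3\}$.

Two different quantities appear once limits are counted. One is the number of algorithms, which we call the *length* $\lambda$. The other is the number of nested limits, which we call the *height* $h$. They agree for the serial towers of [2, 6]. However, algorithms that do not use each other's output can share an index, and hence a limit. This leads to the following question.

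> *What is the least height of a tower that computes a given algebraic function, and can it be read off from the Galois group?*

***The quartic needs one limit.*** There are two generally convergent algorithms $T_p$, $T'_p$ and a rational function $R$ such that
$$\lim_{n\to\infty}R\big(p,\;T_p^n(z),\;(T'_p)^n(z')\big)$$
is a root of the quartic $p$, for an open dense set of $(p,z,z')$. The two iterations never communicate. Thus McMullen's impossibility theorem in degree four does not extend to pairs of iterations.

***The quintic needs two algorithms.*** The classical route to the icosahedral equation takes two square roots. We choose them so that one iteration extracts both. No number of uncoupled iterations solves the quintic. For the general polynomial of degree $d$ the classification is as follows.

| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| length $\lambda=\mathrm{SCI}_{\mathrm{DM}}$ | 1 | 1 | 2 | 2 | $\infty$ |
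| height $h$ | 1 | 1 | 1 | 2 | $\infty$ |

***Classification by the Galois group.*** We introduce an analogue $\ell(G)$ of the derived length, and prove that $h=\ell(G)$ for solvable groups and for functions of one variable. Whether one algorithm suffices depends on a Brauer class, and not only on the group. For solvable groups this dependence disappears entirely from the height. It survives only for the composition factors $A_5$.

***The hierarchy does not collapse.*** We compute height and length exactly for the general chain of $k$ equations with group $S_2$, $S_3$, $S_4$, $A_5$ or $S_5$. For $A_5$ the length is $2k$ but the height is $k+1$. So the accessory square roots cost one limit in total, however long the chain is.

## 2. Connections to previous work

***Iterative algorithms.*** The rigidity theorem, the link with finite Möbius groups and the Brauer obstruction are due to McMullen [12] and Doyle and McMullen [6]. Proposition 3.5 is in substance theirs. We prove the version in which every output generates the whole field. For the icosahedral group, maps with this property were found by Crass [4], in the pencil that we use in Lemma 5.2. The bounds in [2] are the closest earlier results on the number of limits that we know.

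***Classical theory of equations.*** Polyhedral equations and the necessity of an accessory square root for the quintic go back to Klein and Kronecker [10]. Reducing the quartic to the octahedral equation after one square root is classical, and gives another tower of length two, but of height two. Our argument for the quartic multiplies Euler resolvents, an operation familiar from 2-descent on elliptic curves [5]. Our argument for the quintic uses Serre's method of odd-degree descent for trace forms [16].

***Depth and lower bounds.*** Over a field containing all roots of unity, the least nesting depth of a solution by radicals is the derived length of the Galois group [8, 11]. Theorem 4.4 is the analogue for iteration. Lemma 6.2 adapts the use of abelian subgroups in the theory of essential dimension [15]. Lemma 9.1 uses the reduction of symbols of Bass and Tate [1].

## 3. Towers of generally convergent algorithms

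Throughout, $V$ is an irreducible complex variety and $K=\mathbb C(V)$. An *algebraic function* is an element of a fixed algebraic closure $\overline K$. All fields contain $\mathbb C$.

**Definition 3.1 (Generally convergent algorithm).** Let $F=\mathbb C(W)$ be a finite extension of $K$. As in [6], an *algorithm* over $F$ is a rational function $T\in F(z)$ of degree at least two, viewed as a family of maps $T_v$ with $v\in W$. It is *generally convergent* if $T_v^n(z)$ converges for all $(v,z)$ in an open dense subset of $W\times\widehat{\mathbb C}$. An *output* is a fixed point $w\in\mathbb P^1(\overline K)$ of $T$, some branch of which is the limit on a non-empty open set.

**Definition 3.2 (Height and length).** A *tower* is a chain
$$K=F_0\subset F_1\subset\dots\subset F_k,\qquad F_j=F_{j-1}(w_{j,1},\dots,w_{j,r_j}),$$
where each $w_{j,i}$ is an output of a generally convergent algorithm over $F_{j-1}$. Its *height* is $k$ and its *length* is $r_1+\dots+r_k$. It *computes* the elements of $F_k$. We write $h(x)$ and $\lambda(x)$ for the least height and the least length of a tower computing $x$, with the value $\infty$ if there is none.

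**Remark 3.3 (Relation to the SCI).** Run each algorithm of stage $j$ for $n_j$ steps, substituting truncated values for the earlier outputs. This gives functions $\Gamma_{n_k,\dots,n_1}$ with $k$ nested limits, as in [2]. The towers of [2, 6] are *serial*, meaning that every $r_j=1$. Any tower can be made serial without changing its length. Hence $\lambda$ is the index $\mathrm{SCI}_{\mathrm{DM}}$ of [2].

**Definition 3.4 (Polyhedral extension).** For a finite group $\Gamma\subset\mathrm{PGL}_2(\mathbb C)$, let $J_\Gamma$ generate the field $\mathbb C(z)^\Gamma$. An extension $M/F$ is *polyhedral* if $M=F(\zeta)$ with $J_\Gamma(\zeta)\in F$ for some $\Gamma$. We write $F^{[1]}$ for the compositum of all polyhedral extensions of $F$, and set $F^{[0]}=F$ and $F^{[j+1]}=(F^{[j]})^{[1]}$.

For cyclic and dihedral groups the conditions are $\zeta^n\in F$ and $\zeta^n+\zeta^{-n}\in F$. A polyhedral extension is Galois, and its group is cyclic, dihedral, $A_4$, $S_4$ or $A_5$. If $M/F$ is polyhedral and $F\subset F'$, then $MF'/F'$ is polyhedral. Each $F^{[j]}$ is normal over $F$.

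**Proposition 3.5.** *Let $F$ be a finite extension of $K$.*

1. *The outputs of a generally convergent algorithm over $F$ lie in $\mathbb P^1(M)$ for a polyhedral extension $M/F$.*
2. *For every polyhedral extension $M/F$ there is a generally convergent algorithm over $F$, each of whose outputs generates $M$.*

The proof is in §5. It follows that $\lambda(x)$ is the least number of successive polyhedral extensions of $K$ needed to reach $x$. Since an element of $K^{[k]}$ involves only finitely many polyhedral equations at each stage, it also follows that
$$h(x)=\min\{k: x\in K^{[k]}\}.\tag{3.1}$$
Thus $h(x)$ depends only on the Galois closure $L$ of $K(x)/K$, and we also write $h(L)$.

**Remark 3.6 (The upper bounds involve no choices).** Definition 3.2 allows outputs to be selected, which only strengthens the lower bounds. The upper bounds work for whichever outputs occur. Indeed, let $T_1,\dots,T_r$ be the algorithms of Proposition 3.5(2) for non-trivial extensions $M_1,\dots,M_r$, and write $M_1\cdots M_r=F(\theta)$. Let $P_i\in F[z]$ have the outputs of $T_i$ as its simple roots. The algebra
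$$F[z_1,\dots,z_r]/(P_1(z_1),\dots,P_r(z_r))$$
is a product of fields isomorphic to $F(\theta)$. Hence one polynomial $R$ over $F$ sends every tuple of outputs to a conjugate of $\theta$. This value is the input to the next stage.

## 4. Main theorems

**Theorem 4.1 (The general polynomial).** *Let $x$ be a root of $X^d+a_1X^{d-1}+\dots+a_d$ over $K=\mathbb C(a_1,\dots,a_d)$. Then*
$$(h(x),\lambda(x))=\begin{cases}(1,1),& d=2,3,\\ (1,2),& d=4,\\ (2,2),& d=5.\end{cases}$$
*In each case a single tower attains both values and computes all $d$ roots.*

For $d\ge6$ no tower exists [6]. To treat other algebraic functions we need an invariant of finite groups.

**Definition 4.2.** Let $G^2$ be the subgroup generated by the squares in a finite group $G$. Set
$$\mu_0(G)=[G^2,G^2]\cap\bigcap_{\varphi:G\to S_4}\ker\varphi,\qquad \mu(G)=\mu_0(G)\cap\bigcap_{\varphi:G\twoheadrightarrow A_5}\ker\varphi .$$
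The first intersection runs over all homomorphisms, and the second over all surjections. Let $\ell(G)$ be the least $k$ for which the iterate $\mu^k(G)$ is trivial, or $\infty$ if there is none. Let $\nu(G)$ be the number of non-solvable factors $\mu^j(G)/\mu^{j+1}(G)$.

**Theorem 4.3 (One limit).** *Let $F\supset\mathbb C$ be any field, and let $L/F$ be finite Galois with group $G$. Then $L\subset F^{[1]}$ if and only if $\mu(G)=1$ and every Galois subextension with group $A_5$ is polyhedral. For $F=K$, this characterises the algebraic functions of height at most one.*

For example, every extension with quaternion group $Q_8$ has height one, although $Q_8$ embeds in no product of finite Möbius groups.

**Theorem 4.4 (The height of an algebraic function).** *Let $L/K$ be finite Galois with group $G$.*

1. *If $G$ is solvable, or if $\dim V=1$, then $h(L)=\ell(G)$.*
2. *In general, $\ell(G)\le h(L)\le\ell(G)+\nu(G)\le2\ell(G)$.*
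3. *Put $G_j=\mathrm{Gal}(LK^{[j]}/K^{[j]})$, so that $G_0=G$ and $h(L)$ is the least $k$ with $G_k=1$. Then $G_{j+1}$ is the intersection of $\mu_0(G_j)$ with the kernels of those surjections $G_j\to A_5$ whose fixed field is polyhedral over $K^{[j]}$.*

Every finite group is a Galois group over $\mathbb C(t)$, and $\ell(G)$ is the derived length when $|G|$ is odd. Hence every finite height occurs already for functions of one variable.

For a transitive group $G\subset S_n$, the *general equation with group $G$* is the problem of computing $x_1$ over $K_G=\mathbb C(x_1,\dots,x_n)^G$. For $H\subset S_d$, let $W_k(H)=H\wr\dots\wr H\subset S_{d^k}$ be the $k$-fold wreath power. It describes a chain of $k$ equations with group $H$, each with coefficients depending on a root of the previous one.

**Theorem 4.5 (Chains of equations).** *For $k\ge1$, the general equation with group $W_k(H)$ has the following length and height.*

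| $H$ | $S_2$ | $S_3$ | $S_4$ | $A_5$ | $S_5$ |
|---|---|---|---|---|---|
| $\lambda$ | $k$ | $k$ | $2k$ | $2k$ | $2k$ |
| $h$ | $\lceil k/2\rceil$ | $k$ | $k$ | $k+1$ | $2k$ |

**Remark 4.6 (What is left open).** The case $H=A_5$ shows that $h$ can exceed $\ell(G)$. We do not know whether $h\le\ell(G)+1$ always holds. By Theorem 4.4(3) and (5.2) below, it would hold if every conic over $K^{[j]}$, $j\ge1$, had a rational point. That statement is related to Bogomolov's freeness conjecture [14], and nothing here depends on it.

## 5. Proof of Proposition 3.5

We begin with Klein's criterion.

**Lemma 5.1.** *Let $M/F$ be finite Galois, and let $\rho:\mathrm{Gal}(M/F)\to\mathrm{PGL}_2(\mathbb C)$ be an injective homomorphism. Suppose that some $\zeta\in\mathbb P^1(M)$ satisfies*
$$\sigma(\zeta)=\rho(\sigma)^{-1}\zeta\quad\text{for all }\sigma.\tag{5.1}$$
*Then $M/F$ is polyhedral. Conversely, every non-trivial polyhedral extension has such a pair $(\rho,\zeta)$ with $\zeta\notin\mathbb P^1(\mathbb C)$.*

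*Proof.* Let $\Gamma$ be the image of $\rho$. If $\zeta\notin\mathbb P^1(\mathbb C)$, then no non-trivial element of $\Gamma$ fixes $\zeta$. Hence $M=F(\zeta)$, and $J_\Gamma(\zeta)\in F$. If $\zeta\in\mathbb P^1(\mathbb C)$, then $\Gamma$ fixes $\zeta$ and is therefore cyclic, so $M$ is generated by a radical. For the converse, the conjugates of a generator $\zeta$ as in Definition 3.4 lie in the free orbit $\Gamma\zeta$, and this defines $\rho$. ∎

Twisting $\mathbb P^1$ by $\rho$ gives a conic $C_\rho$ over $F$, whose class is the Brauer obstruction of [6]. Its points over an algebraic extension $F'$ are the solutions of (5.1) for $MF'/F'$. Thus
$$C_\rho(F')\neq\emptyset\ \Longrightarrow\ MF'/F'\text{ is polyhedral}.\tag{5.2}$$

**Lemma 5.2.** *Every finite group $\Gamma\subset\mathrm{PGL}_2(\mathbb C)$ commutes with a rational map $f$ of degree at least two such that the basins of the attracting fixed points of $f$ have dense union, and each of these fixed points has trivial stabiliser in $\Gamma$.*

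*Proof.* **Step I: A pencil.** By enlarging $\Gamma$, we may assume that it is not cyclic. It then has exactly three orbits $A,B,C$ with non-trivial stabilisers. We label them so that the stabilisers on $C$ have order two. By Riemann–Hurwitz, $a=|A|$ and $b=|B|$ satisfy $a+b=|\Gamma|/2+2$.

Choose the coordinate so that $\infty\notin A\cup B$. For $s\in\mathbb C\setminus\{0,1\}$, put $m_p=s/a$ on $A$ and $m_p=(1-s)/b$ on $B$. Define $f_s$ by
$$\frac1{z-f_s(z)}=\sum_{p\in A\cup B}\frac{m_p}{z-p}.$$
Since $\sum m_p=1$, this equation says that the logarithmic differential with residues $m_p$ at $p$ and $-1$ at $f_s(z)$ vanishes at $z$. That condition does not depend on the coordinate, so $f_s$ commutes with $\Gamma$.

The degree of $f_s$ is $a+b-1\ge3$. Its critical divisor is therefore a $\Gamma$-invariant divisor of degree $|\Gamma|$. Each $p\in A\cup B$ is a fixed point with multiplier $1-1/m_p$.

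**Step II: The critical points.** The points of $A$ are critical only for $s=a$, and those of $B$ only for $s=1-b$. At a point of $C$ the local degree is odd, because $f_s$ commutes with the involution fixing that point. So if $C$ is critical, the critical divisor is exactly $2C$. This fails at $s=a$, and it is an algebraic condition, so it holds for only finitely many $s$. Hence, outside a finite set of parameters, the critical points are simple and form one free orbit.

**Step III: A periodic critical point.** Choose $s_0$ outside this finite set with $|1-a/s_0|=1$. Choose a disc $U$ about $s_0$ that avoids the finite set and $\{0,1\}$. The critical points can be followed holomorphically on $U$.

Suppose that no critical point $c(s)$ is periodic for any $s\in U$. Then $c(s)$ is never a critical value. Indeed, $f_s(\gamma c)=c$ would give $f_s^n(c)=\gamma^{-n}c=c$, where $n$ is the order of $\gamma$. Thus $c(s)$ has three distinct preimages depending holomorphically on $s\in U$, and its forward orbit avoids them. By Montel's theorem, the functions $s\mapsto f_s^n(c(s))$ form a normal family.

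When all critical orbits form normal families, every indifferent periodic point is persistently indifferent [13, Theorem 4.2]. This contradicts the fact that the multiplier $1-a/s$ is non-constant and has modulus one at $s_0$.

Hence, for some $s\in U$, one critical point has finite period $n$, and by symmetry all of them do. The map $f_s$ is then hyperbolic, and the basins of its critical cycles have dense union. An element of $\Gamma$ that fixes a point of such a cycle also fixes its forward images. One of these is critical, so the element is trivial. Take $f=f_s^n$. ∎

*Proof of Proposition 3.5.* **Step I: Part (1).** The rigidity theorem [12], [6, §3] states that if $T$ is generally convergent, then there is $f\in\mathbb C(z)$ to which $T_v$ is Möbius conjugate for all $v$ in a non-empty Zariski open set. Thus $T=\phi f\phi^{-1}$ for some $\phi\in\mathrm{PGL}_2(\overline F)$.

For $\sigma\in\mathrm{Gal}(\overline F/F)$ we have $\sigma(\phi)=\phi\rho(\sigma)$, where $\rho$ is a homomorphism into the finite group $\mathrm{Aut}(f)\subset\mathrm{PGL}_2(\mathbb C)$. Let $M$ be the fixed field of $\ker\rho$. Then $\phi$ is defined over $M$, and $\zeta=\phi^{-1}(0)$ satisfies (5.1). So $M/F$ is polyhedral. The fixed points of $T$ are the images under $\phi$ of those of $f$, and hence lie in $\mathbb P^1(M)$.

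**Step II: Part (2).** If $M=F$, take $T=z^2$. Otherwise take $(\rho,\zeta)$ from Lemma 5.1, and take $f$ from Lemma 5.2 for the image of $\rho$. Since $\zeta$ is transcendental over $\mathbb C$, the points $\zeta,f(\zeta),f(f(\zeta))$ are distinct. Each of them satisfies (5.1).

Let $\phi\in\mathrm{PGL}_2(M)$ send these points to $0,1,\infty$. Then $\sigma(\phi)=\phi\rho(\sigma)$, so $T=\phi f\phi^{-1}$ has coefficients in $F$. It is generally convergent, since $T_v$ is conjugate to $f$ for generic $v$ by a map that is locally holomorphic in $v$.

The outputs are the points $w=\phi(p)$, where $p$ is an attracting fixed point of $f$. For $\sigma\ne1$ we have $\sigma(w)=\phi(\rho(\sigma)p)\ne w$. Hence $F(w)=M$. ∎

## 6. Two tools for lower bounds

Call a finite group $P$ *square-abelian* if $P^2$ is abelian. Equivalently, $P$ has an abelian normal subgroup with elementary abelian quotient of exponent dividing two. Among the finite Möbius groups, only $A_4$, $S_4$ and $A_5$ are not square-abelian.

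Let $\mathfrak M$ be the class of finite groups with $\mu(G)=1$. These are exactly the subgroups of products $P\times S_4^r\times A_5^s$ with $P$ square-abelian. In particular, $\mathfrak M$ contains all finite Möbius groups and is closed under subgroups and finite products. The 2-groups in $\mathfrak M$ are square-abelian, and the 3-groups in $\mathfrak M$ are abelian.

**Lemma 6.1.** *Every group in $\mathfrak M$ has the form $S\times A_5^s$ with $S$ solvable. Moreover, $\mathfrak M$ is closed under quotients.*

*Proof.* **Step I: The decomposition.** A proper subgroup of $A_5$ is square-abelian or isomorphic to $A_4$. So a group $G\in\mathfrak M$ is a subdirect product of a subgroup $S\subset P\times S_4^r$ and of copies of $A_5$. We may assume that the projections to these copies have distinct kernels, so that $G$ maps onto $A_5^s$. The groups $S$ and $A_5^s$ have no common non-trivial quotient. Goursat's lemma therefore gives $G=S\times A_5^s$.

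Every quotient of $G$ is the product of a quotient of $S$ and a power of $A_5$. It remains to treat the quotients of $S$.

**Step II: Quotients of $S$.** The group $[S^2,S^2]$ projects trivially to $P$. Its projection to a factor $S_4$ is the Klein four-group $V_4$ if the image of $S$ there is $A_4$ or $S_4$, and is trivial otherwise. Hence $[S^2,S^2]$ is a semisimple $\mathbb F_2[S]$-module. Its simple summands have order four, and $S$ acts on each of them through $C_3$ or $S_3$. The same is then true of $R=[Q^2,Q^2]$ for every quotient $Q$ of $S$.

A finite group embeds in the product of those of its quotients that have a unique minimal normal subgroup. So we may assume that $Q$ has this property. If $R=1$, then $Q$ is square-abelian. Otherwise $R\cong V_4$ is the minimal normal subgroup.

Let $T$ be a Sylow 3-subgroup of $Q^2$, and let $N$ be its normaliser in $Q$. Since $Q^2/R$ is abelian, $TR$ is normal in $Q$. The Frattini argument gives $Q=NR$. The group $T$ acts non-trivially on $R$, so $N\cap R=C_R(T)=1$. Now $C_N(R)$ is normal in $Q$ and meets $R$ trivially, so it is trivial. Thus $Q=V_4\rtimes N$ with $N=C_3$ or $S_3$. That is, $Q$ is $A_4$ or $S_4$. ∎

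Consequently, $\mu(G)$ is the smallest normal subgroup of $G$ with quotient in $\mathfrak M$. The operation $\mu$ preserves inclusions of subgroups and commutes with surjections. We will use that $S_5\notin\mathfrak M$. We will also use that, in a group of $\mathfrak M$, every subnormal subgroup isomorphic to $A_5$ is normal.

**Lemma 6.2.** *Let $G\subset S_n$, let $A\subset G$ be abelian, and let $A_1\subset A$ be the stabiliser of $1$.*

1. *Over $K_G$, the length $\lambda(x_1)$ is at least the minimal number of generators of $A/A_1$.*
2. *If $N\subset\mathbb C(x_1,\dots,x_n)$ is polyhedral over $K_G$, then $A$ acts on $N$ through a cyclic group.*

*Proof.* Choose linear coordinates $t_1,\dots,t_n$ that diagonalise $A$. Embed $\mathbb C(x_1,\dots,x_n)$ in $\Lambda=\mathbb C((t_1))\cdots((t_n))$. The action of $A$ extends to $\Lambda$, and the fixed field $\Lambda_0=\Lambda^A$ contains $K_G$.

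The algebraic closure $\overline\Lambda$ is obtained by adjoining all roots of the $t_i$. If $e$ is the exponent of $A$, then $\Lambda_0$ contains $\mathbb C((t_1^e))\cdots((t_n^e))$. Hence $\mathrm{Gal}(\overline\Lambda/\Lambda_0)$ is abelian, and acts by multiplying the monomials by roots of unity. In particular, it preserves the lexicographic valuation and acts trivially on the residue field $\mathbb C$.

Consider a polyhedral extension of a field between $\Lambda_0$ and $\overline\Lambda$. Reducing (5.1) to the residue field shows that the image of $\rho$ fixes a point of $\mathbb P^1(\mathbb C)$. So the extension is cyclic. Applied to $N\Lambda_0/\Lambda_0$, this proves (2).

For (1), suppose that $m$ successive polyhedral extensions of $K_G$ reach $x_1$. Embed the top field in $\overline\Lambda$ over $K_G(x_1)$, and form the composita with $\Lambda_0$. We obtain $m$ successive cyclic extensions of $\Lambda_0$. The Galois group of the last field over $\Lambda_0$ is therefore generated by $m$ elements. It has $\mathrm{Gal}(\Lambda_0(x_1)/\Lambda_0)=A/A_1$ as a quotient. ∎

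## 7. Proof of Theorem 4.1

The upper bounds hold over any field, and we will need them in that form.

**Proposition 7.1.** *Let $F\supset\mathbb C$, and let $M/F$ be Galois with group $H$.*

1. *If $H=S_2$ or $S_3$, then $M/F$ is polyhedral.*
2. *If $H=A_4$ or $S_4$, then $M$ lies in the compositum of two polyhedral extensions of $F$.*
3. *If $H=A_5$ or $S_5$, there is a polyhedral extension $F'/F$ such that $MF'/F'$ is polyhedral.*

*Proof.* Write $M=F(x_1,\dots,x_d)$, where $H$ permutes the distinct elements $x_i$ in the natural way and $\sum x_i=0$. We let the Galois group act on indices by $\sigma(x_i)=x_{\sigma(i)}$.

**Step I: Degrees two and three.** The quadratic case is a square root. The group $S_3$ acts faithfully on the projective line $\sum y_i=0$ in $\mathbb P^2$. Apply Lemma 5.1 to the point $[x_1:x_2:x_3]$.

**Step II: Degree four.** For $i=1,2,3$, put $u_i=x_1+x_{i+1}$ and $\theta_i=u_i^2$. Then $M=F(u_1,u_2,u_3)$ and $u_1u_2u_3\in F$. The $\theta_i$ are distinct, since for example $\theta_1-\theta_2=(x_2-x_3)(x_1-x_4)$. They are permuted transitively by $H$, and so they are non-zero. Put
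$$g(X)=\prod_i(X-\theta_i)\in F[X],\qquad D=\prod_i g'(\theta_i)\in F^\times .$$
The product of the three elements $D/g'(\theta_i)$ is $D^2$. We may therefore choose $v_i$ with
$$v_i^2=\frac{D}{g'(\theta_i)},\qquad v_1v_2v_3=D,$$
and we put $w_i=u_iv_i$. Euler's identities $\sum1/g'(\theta_i)=\sum\theta_i/g'(\theta_i)=0$ give
$$v_1^2+v_2^2+v_3^2=0,\qquad w_1^2+w_2^2+w_3^2=0 .$$

Let $y$ be either of the vectors $v,w$. An element $\sigma\in\mathrm{Gal}(\overline F/F)$ permutes the $y_i^2$ as it permutes the $\theta_i$, and fixes the non-zero product $y_1y_2y_3$. Hence $\sigma(y)=m(\sigma)^{-1}y$. Here $m$ is a homomorphism into the group of signed permutation matrices with an even number of minus signs.

This group contains no non-trivial scalar. It therefore acts faithfully on the conic $Y_1^2+Y_2^2+Y_3^2=0$, which is a projective line over $\mathbb C$. The point $[y_1:y_2:y_3]$ lies on this conic. By Lemma 5.1, the fixed field $M_y$ of $\ker m$ is polyhedral over $F$, and it contains the $y_i$. Since $u_i=w_i/v_i$, we have $M\subset M_vM_w$.

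**Step III: The group $A_5$.** Identify $H$ with the icosahedral group by an isomorphism $\rho$. The conic $C_\rho$ has a point over an extension $F'$ of degree at most two. Apply (5.2).

**Step IV: The trace form for $S_5$.** Put $\delta=\prod_{i<j}(x_i-x_j)$ and $\Delta=\delta^2$. Consider the four-dimensional $F$-space and the non-degenerate quadratic form
$$U=\Big\{y\in M^5:\ \sum y_i=0,\ \ \sigma(y_i)=y_{\sigma(i)}\text{ for all }\sigma\Big\},\qquad q(y)=\sum y_i^2 .$$
We claim that $q$ represents both $1$ and $\Delta$ over $F$.

Springer's theorem states that an anisotropic form remains anisotropic over extensions of odd degree. A non-degenerate form $q$ represents $c\ne0$ exactly when $q\perp\langle-c\rangle$ is isotropic. It therefore suffices to prove the claim over the fixed field $E$ of $\langle(12),(13)(24)\rangle$, which has degree 15.

The space $U\otimes E$ consists of the vectors equivariant for this subgroup. It contains $e=(1,1,1,1,-4)/\sqrt{20}$, and $q(e)=1$. Next put
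$$d_1=x_1-x_2,\qquad d_2=x_3-x_4,\qquad \alpha=d_1^2+d_2^2\in E,\qquad\beta=d_1^2-d_2^2 .$$
The vector $y=\alpha e+\frac{\mathrm i}{2}(\beta,\beta,-\beta,-\beta,0)$ lies in $U\otimes E$, and
$$q(y)=\alpha^2-\beta^2=(2d_1d_2)^2 .$$
Both $d_1d_2$ and $\delta$ transform by the sign character of the subgroup. Hence $d_1d_2/\delta\in E^\times$, and a multiple of $y$ has value $\Delta$. This proves the claim.

**Step V: Two square roots in one step.** Choose $y',y''\in U$ with $q(y')=1$ and $q(y'')=\Delta$. They are linearly independent, since $\Delta$ is not a square in $F$. Put $b=\sum y_i'y_i''\in F$, and let $\tau$ be a root of
$$\tau^2-2b\tau+\Delta=0 .$$
Then $y=y''-\tau y'$ is non-zero and $q(y)=0$.

We show that $F'=F(\delta,\tau)$ is polyhedral over $F$. If $b=0$, then $F'=F(\delta)$. Otherwise, $\zeta=\tau/\delta$ satisfies
$$\zeta+\zeta^{-1}=\frac{2b}{\delta},\qquad \zeta^2+\zeta^{-2}=\frac{4b^2}{\Delta}-2\in F .$$
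The first identity gives $F'=F(\zeta)$, and the second shows that this extension is polyhedral.

Over $F'$ the Galois group lies in $A_5$, and $y$ is an equivariant point of the smooth quadric
$$\Big\{\sum Y_i=\sum Y_i^2=0\Big\}\cong\mathbb P^1\times\mathbb P^1 .$$
Being simple, $A_5$ preserves both rulings and acts faithfully on at least one factor. The projection of $y$ to that factor satisfies (5.1). Hence $MF'/F'$ is polyhedral. ∎

*Proof of Theorem 4.1.* The upper bounds, for all roots at once, follow from Propositions 7.1 and 3.5. For $d=4,5$, apply Lemma 6.2(1) with $A=V_4$ acting regularly on $\{1,2,3,4\}$. This gives $\lambda(x)\ge2$.

Suppose that a root of the quintic had height one. Its splitting field would then lie in a compositum of finitely many polyhedral extensions. Lemma 6.1 would give $S_5\in\mathfrak M$, which is false. ∎

## 8. Proofs of Theorem 4.3 and Theorem 4.4

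*Proof of Theorem 4.3.* **Step I: Necessity.** Suppose that $L\subset M=M_1\cdots M_r$, where the $M_i$ are distinct polyhedral extensions of $F$. Then $\mathrm{Gal}(M/F)\in\mathfrak M$, so $G\in\mathfrak M$ by Lemma 6.1.

As in the proof of that lemma, $\mathrm{Gal}(M/F)=S\times A_5^s$, where the last $s$ factors correspond to the non-solvable $M_i$. The only normal subgroups with quotient $A_5$ are the kernels of these $s$ projections. So every Galois subextension with group $A_5$ is one of the $M_i$.

**Step II: Sufficiency.** If $\mu(G)=1$, then $L$ is a compositum of Galois extensions whose groups are square-abelian, $A_4$, $S_4$ or $A_5$. Those with group $A_5$ are polyhedral by assumption. Those with group $A_4$ or $S_4$ lie in $F^{[1]}$ by Proposition 7.1(2). We may therefore assume that $G$ is square-abelian.

Let $E$ be the fixed field of $G^2$, let $B=\mathrm{Gal}(E/F)$, and let $n=|B|$. The field $E$ is generated by square roots of elements of $F$, so $E\subset F^{[1]}$. By Kummer theory, $L$ is generated over $E$ by radicals $a^{1/m}$ with $a\in E^\times$. For each character $\chi:B\to\{\pm1\}$, put
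$$a_\chi=\prod_{\sigma\in B}\sigma(a)^{\chi(\sigma)} .$$
Then $\sigma(a_\chi)=a_\chi^{\chi(\sigma)}$, and orthogonality of characters gives $\prod_\chi a_\chi=a^n$.

Choose $\zeta_\chi$ with $\zeta_\chi^{nm}=a_\chi$. For the trivial character, $\zeta_\chi^{nm}\in F$. For every other character,
$$\zeta_\chi^{nm}+\zeta_\chi^{-nm}=a_\chi+a_\chi^{-1}\in F .$$
Thus every $\zeta_\chi$ lies in $F^{[1]}$. Their product has $nm$-th power $a^n$, so it equals $a^{1/m}$ up to a root of unity. Hence $L\subset F^{[1]}$. ∎

*Proof of Theorem 4.4.* **Step I: Part (3).** The subgroup $G_{j+1}\subset G_j$ corresponds to $LK^{[j]}\cap K^{[j+1]}$. This is the largest Galois subextension of $LK^{[j]}/K^{[j]}$ contained in $(K^{[j]})^{[1]}$.

Apply Theorem 4.3 with $F=K^{[j]}$. The subextension is the compositum of the fixed field of $\mu_0(G_j)$ and the polyhedral subextensions with group $A_5$. Together with (3.1), this proves (3).

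**Step II: Part (1).** If $G$ is solvable, there are no surjections onto $A_5$ to consider. If $\dim V=1$, every conic over every $K^{[j]}$ has a rational point, by Tsen's theorem [7]. All the subextensions with group $A_5$ are then polyhedral, by (5.2). In both cases $G_{j+1}=\mu(G_j)$ for all $j$.

**Step III: Part (2).** We always have $G_{j+1}\supset\mu(G_j)$. Hence $G_j\supset\mu^j(G)$, and $h(L)\ge\ell(G)$.

For the upper bound, assume that $\ell(G)<\infty$, and let $L_j$ be the fixed field of $\mu^j(G)$. The group of $L_{j+1}/L_j$ has the form $S\times A_5^s$ with $S\in\mathfrak M$ solvable. If $s=0$, then $L_{j+1}\subset L_j^{[1]}$ by Theorem 4.3. If $s>0$, then $L_{j+1}\subset L_j^{[2]}$ by Theorem 4.3 and Proposition 7.1(3). Adding these heights gives the bound. ∎

## 9. Proof of Theorem 4.5

The next lemma allows the obstruction for one quintic to be removed while the preceding quintic is still being solved.

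**Lemma 9.1.** *If $[E:F]\le5$, then every conic over $E$ has a point over $E\cdot F^{[1]}$.*

*Proof.* Let $F'$ be generated by the square roots of all elements of $F$. A square root of an element of $F'$ lies in a Galois extension of $F$ with square-abelian group. By Theorem 4.3, every element of $F'$ is therefore a square in $F^{[1]}$.

Write $E=F(\theta)$. Every $a\in E^\times$ has the form $f(\theta)/g(\theta)$, with $f,g\in F[X]$ of degree at most two. This is clear if $[E:F]\le2$. Otherwise, take a non-zero element of the kernel of the linear map $(f,g)\mapsto f(\theta)-a\,g(\theta)$, whose domain has dimension six. The polynomials $f$ and $g$ split over $F'$.

The conic $aX^2+bY^2=Z^2$ has a point exactly when the quaternion symbol $(a,b)$ vanishes, and this symbol is bimultiplicative [7]. Over $E\cdot F^{[1]}$, symbols with an entry in $F'$ vanish. So $(a,b)$ is a sum of symbols $(\theta-r,\theta-s)$ with $r,s\in F'$. Each of these vanishes as well, because
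$$(\theta-r)X^2+(\theta-s)Y^2=Z^2$$
has the point $(1,\mathrm i,\sqrt{s-r})$. ∎

*Proof of Theorem 4.5.* Let $G=W_k(H)$ and $K=K_G$. We regard $G$ as acting on the rooted tree whose leaves are $\{1,\dots,d\}^k$, with $x_1$ corresponding to $(1,\dots,1)$. The stabilisers of the vertices on the path to this leaf define fields
$$K=E_0\subset E_1\subset\dots\subset E_k=K(x_1).$$
Each $E_i/E_{i-1}$ has degree $d$, and its Galois closure has group $H$.

**Step I: The lengths.** Applying Proposition 7.1 to each $E_i/E_{i-1}$ gives the upper bounds. For the lower bounds, let $A_0\subset H$ be $C_2$ if $d=2$, $C_3$ if $d=3$, and the group $V_4$ acting regularly on $\{1,2,3,4\}$ if $d\ge4$. The coordinatewise action embeds $A=A_0^k$ in $G$, and the stabiliser of $(1,\dots,1)$ in $A$ is trivial. Lemma 6.2(1) gives $\lambda\ge k$ for $d\le3$ and $\lambda\ge2k$ for $d\ge4$.

**Step II: The heights for $S_2$, $S_3$ and $S_4$.** Here $h=\ell(G)$. We use the classical fact that $W_k(C_p)$ has derived length $k$ [9].

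The group $W_k(S_2)$ has a normal series with $k$ elementary abelian factors. Grouping them in pairs gives square-abelian factors, so $\ell\le\lceil k/2\rceil$. The 2-groups in $\mathfrak M$ are metabelian, so $\ell\ge k/2$.

For $H=S_3$ or $S_4$, the group $G$ has a normal series whose $k$ factors are powers of $H$. So $\ell\le k$. It also contains $W_k(C_3)$, and the 3-groups in $\mathfrak M$ are abelian. So $\ell\ge k$.

**Step III: The upper bound for $A_5$.** We show by induction that $E_i\subset K^{[i+1]}$. This is clear for $i=0$, and for $i=1$ it is Proposition 7.1(3).

For $i\ge2$, consider the conic over $E_{i-1}$ attached to the Galois closure of $E_i/E_{i-1}$. By Lemma 9.1 it has a point over $E_{i-1}\cdot E_{i-2}^{[1]}$. By the induction hypothesis, this field is contained in $K^{[i]}$. Now (5.2) gives $E_i\subset K^{[i+1]}$. Hence $h\le k+1$.

**Step IV: The lower bound for $A_5$.** Write $W_j=W_j(A_5)$. The base group of $W_j=A_5\wr W_{j-1}$ is its unique minimal normal subgroup.

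We first show that $\ell(W_j)\ge j$. This is clear for $j=1$. For $j\ge2$, the induction hypothesis shows that $X=\mu^{j-2}(W_j)$ has non-trivial image in $W_{j-1}$. Being normal, $X$ contains the base group, and it permutes the simple factors of the base non-trivially. So $X$ has a subnormal subgroup isomorphic to $A_5$ that is not normal. Thus $X\notin\mathfrak M$, and $\ell(W_j)\ge j$.

The only non-trivial quotients of $G$ are $W_1,\dots,W_k$. Hence $\mu_0(G)=G$, and there is just one Galois subextension with group $A_5$. The subgroup $A=V_4^k$ of Step I acts on it through $V_4$, so it is not polyhedral, by Lemma 6.2(2).

In the notation of Theorem 4.4(3), this means that $G_1=G$. Therefore $G_k\supset\mu^{k-1}(G)\ne1$, and $h\ge k+1$.

**Step V: The height for $S_5$.** We have $h\le\lambda=2k$. It remains to prove that $\mu^{2k-1}(W_k(S_5))\ne1$. For $k=1$ this says that $S_5\notin\mathfrak M$.

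Let $k\ge2$, and write $G=S_5\wr B$ with $B=W_{k-1}(S_5)$. The normal subgroup $X=\mu^{2k-3}(G)$ contains $\mu^{2k-3}(B)$, which is non-trivial by induction. The latter contains the unique minimal normal subgroup of $B$, which is a power of $A_5$. Hence $X$ contains a group $Y\cong A_5$ that permutes five coordinates of the base group of $G$ and fixes the others.

Since $X$ is normal, it also contains $N=[S_5^5,Y]$. This is the group of 5-tuples in $S_5^5$ whose signs have product $1$. The group $Z=N\rtimes Y$ is perfect, because $N/A_5^5$ is the even-weight submodule of $\mathbb F_2^5$, and this submodule equals its commutator with $Y$. By Lemma 6.1, $Z/\mu(Z)$ is a power of $A_5$.

A surjection $Z\to A_5$ kills the minimal normal subgroup $A_5^5$, which is too large to inject. It then kills the normal 2-subgroup $N/A_5^5$. Thus $\mu(Z)\supset N$. Since $N$ maps onto $S_5\notin\mathfrak M$, we obtain
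$$\mu^{2k-1}(G)=\mu^2(X)\supset\mu^2(Z)\supset\mu(N)\neq1 .$$
This completes the proof. ∎

## 10. An explicit example

The two equations behind the one-limit solution of the quartic can be written down. Let
$$p(X)=X^4+b_2X^2+b_3X+b_4$$
have discriminant $\Delta$. In Step II of the proof of Proposition 7.1, we have
$$g(X)=X^3+2b_2X^2+(b_2^2-4b_4)X-b_3^2,\qquad u_1u_2u_3=-b_3,\qquad D=-\Delta .$$

If $\sum y_i^2=0$, then the four numbers $\frac12(\pm y_1\pm y_2\pm y_3)$ with an even number of minus signs are the roots of
$$X^4-y_1y_2y_3\,X-\tfrac14\sum_{i<j}y_i^2y_j^2 .$$
Taking $y=v$ and $y=w$ gives the trinomials
$$X^4+\Delta X+\frac{\Delta}{4}\,(b_2^2+12b_4),\qquad X^4-\Delta b_3X+\frac{\Delta}{4}\Big((b_2^2-4b_4)^2+6b_2b_3^2\Big).$$
Their coefficients are polynomials in those of $p$. Each is solved by one generally convergent algorithm, and their roots together determine the roots of $p$ rationally.

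As a check, take $p=X^4-7X^2-6X$, with $u=(1,2,3)$ and $\Delta=14400$. Then
$$(v_i^2)=(-600,\,960,\,-360),\qquad (w_i^2)=(-600,\,3840,\,-3240).$$
Both triples sum to zero. The quotients $w_i/v_i=1,2,3$ give the root $\frac12(1+2+3)=3$.
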